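# Analysis vs Synthesis for Indefinite Operators – A Square-Root Law on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many vectors of one orthonormal basis are needed to synthesize the cosparse signals of a generalized graph Laplacian $L+P$, where $P$ is any real diagonal matrix. Such an operator may be singular and indefinite. Scale it to norm one and fix $\gamma\in(0,1)$. Let $m$ count its eigenvalues below $\gamma$, and let $\nu$ count those in $(-\gamma,\gamma)$. On every $N$-vertex graph that excludes a fixed minor, with arbitrary positive edge weights, we construct an orthonormal basis in which each signal with $k$ non-zero analysis coefficients is approximated to relative Euclidean error $\varepsilon$ by
$$(\nu+k+\sqrt{km})\,\mathrm{polylog}(N/\gamma\varepsilon)$$
terms. Planar examples show that each of the three summands is necessary in the worst case. The proof rests on two further results for graphs with an excluded minor: a separator theorem for Green's functions, and an approximate converse to Cauchy interlacing.

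## 1. Introduction

A synthesis model builds a signal from a few atoms of a dictionary. An analysis model requires a given operator to map it to a sparse vector [1, 2]. The two agree for an invertible operator and its inverse, but the resulting dictionary can be extremely coherent. It then offers little help with compression or stable recovery. An orthonormal dictionary has no such defect, so it is natural to ask what it costs to replace an analysis model by one.

Kotzagiannidis and Davies [3] compared the two models on graphs by identifying their subspaces with spans of Green's functions. They treated the Laplacian $L$ and a parametric circulant operator $L_\alpha$, which belongs to the class of generalized Laplacians $L+P$. As $\alpha$ varies, $L_\alpha$ alternates between being singular and nonsingular, and they traced the discrepancy between the models to its nullspace. They left robust recovery, and operators beyond graph difference matrices, to future work.

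We determine the worst-case cost, up to polylogarithmic factors, for generalized Laplacians on graphs that exclude a fixed minor. In addition to the nullspace, a second spectral quantity appears: the number $m$ of eigenvalues that are negative or nearly zero. It enters through a square root.

**Why the Index?** Let $L$ be the Laplacian of an unweighted square grid. For $L-\lambda I$ with $\lambda>0$ and a small threshold $\gamma$, the index is $m=O(1+\lambda N)$. Thus $\sqrt m$ measures the number of wavelengths across the grid, which can be far smaller than the size $\sqrt N$ of a separator. A graph with arbitrary weights and potential has no wavelength, but it still has an index. We show that, up to logarithmic factors and a small numerical error, the index can take the place of the number of vertices in nested dissection.

**Contributions.** Results 1, 3 and 4 assume that the graph excludes a fixed minor. All bounds below omit factors polylogarithmic in $N$, $1/\gamma$ and $1/\varepsilon$.

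1. There is an orthonormal basis with sparsity $\nu+k+\sqrt{km}$ at relative error $\varepsilon$ (Thm. 3.1). The result covers every real or complex square matrix supported on the graph, with $m$ taken from a comparison matrix.
2. Some planar generalized Laplacians require order $\sqrt{km}$ terms in every real orthonormal basis, even at error $1/2$ (Thm. 3.2).
3. Deleting about $m$ vertices raises the least eigenvalue of a generalized Laplacian of norm at most one to within $\gamma$ of its $(m+1)$-st eigenvalue (Thm. 4.2).
4. Positive Green's functions admit balanced separators of size about $r$ that fail at any given vertex with probability at most $1/r$ (Thm. 4.1). Consequences for recovery, inverses and eigenvalue multiplicities follow in Sect. 5.

**Related Work.** Wavelets that annihilate exponentials were built on circulant graphs in [4]. Spanning tree wavelets sparsify piecewise constant signals on general graphs [5]. Sparsity-preserving changes of basis exist at a cost proportional to the treewidth [6], which can be of order $\sqrt N$ on planar graphs. The separator theorems [7, 8] and nested dissection [9] likewise count vertices.

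For definite elliptic operators on Euclidean domains, low-rank structure and screening are established in [10, 12], with constants that depend on the operator. Its dependence on contrast is studied in [11] using a coefficient-dependent norm. For the Helmholtz Green's function, ranks grow polynomially with the wavenumber [13]. We know of no earlier bound governed by the index for arbitrary weights and potentials.

We borrow several techniques. Intersections of random paths are related to minors as in Biswal, Lee and Rao [14]. We use region growing [15], random partitions by exponential shifts [16], and the balancing of boundary vertices from [17]. The assembly of a basis from nested local spaces follows Alpert [18] and Tausch and White [19].

Sect. 2 collects the prerequisites and Sect. 3 states the main results. Sect. 4 proves the upper bound, Sect. 5 draws consequences, and Sect. 6 concludes. Two longer proofs are in the appendices.

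## 2. Preliminaries

### 2.1 Notation

The letters $C,c$ denote positive absolute constants whose values may change. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $1_T$ for the coordinate projection onto a vertex set $T$, and $H_{(Y)}$ for $H$ with the rows and columns in $Y$ deleted. Throughout, $N,h\ge3$, $\gamma,\varepsilon\in(0,1)$, and
$$J=\lceil\log_2N\rceil,\qquad \ell=\log\frac{N}{\gamma\varepsilon}.$$

### 2.2 Graph Theory

A graph $G=(V,E)$ has a $K_h$ *minor* if it contains $h$ disjoint connected vertex sets that are pairwise adjacent. Planar graphs have no $K_5$ minor. A matrix is *supported on* $G$ if its non-zero off-diagonal entries lie on edges.

A *generalized Laplacian* is a real symmetric matrix supported on $G$ with non-positive off-diagonal entries. A positive definite one is a *Stieltjes matrix*.

**Definition 2.1.** A *minorant* of a complex matrix $\Omega$ is a generalized Laplacian $H$ with $H_{uu}\le|\Omega_{uu}|$ and $H_{uv}\le-|\Omega_{uv}|$ for $u\ne v$.

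Every matrix supported on $G$ has a minorant, and a generalized Laplacian is its own minorant. If $H_{(Y)}$ is positive definite, comparison of Neumann series shows that $\Omega_{(Y)}$ is invertible and gives Ostrowski's entrywise inequality [20]
$$|\Omega_{(Y)}^{-1}|\le H_{(Y)}^{-1}.\tag{1}$$

### 2.3 Green's Functions and Walks

The Green's function $g=K^{-1}$ of a Stieltjes matrix is non-negative. Moreover,
$$g(u,x)\,g(x,v)\le g(u,v)\,g(x,x),\tag{2}$$
because the difference, divided by $g(x,x)$, is the Green's function of $K_{(x)}$. When $g(u,v)>0$, put
$$d(u,v)=\log\frac{\sqrt{g(u,u)g(v,v)}}{g(u,v)},\qquad p_{uv}(x)=\frac{g(u,x)g(x,v)}{g(u,v)g(x,x)}\in[0,1].$$
Otherwise put $d(u,v)=\infty$. By (2), $d$ satisfies the triangle inequality (cf. [21]).

A *walk matrix with gap* $\gamma$ is a symmetric, entrywise non-negative $B$, supported on $G$, with $\|B\|\le1-\gamma$. For $Z\subset V$, let $P_Z(u,v)$ be the sum of $\prod_iB_{w_{i-1}w_i}$ over all sequences $u=w_0,\dots,w_n=v$ with $n\ge0$ and $w_1,\dots,w_{n-1}\notin Z$. Then $P_Z$ is symmetric, decreases as $Z$ grows, and is at most $1/\gamma$. Off $Z$ it equals $(I-B)_{(Z)}^{-1}$. Given a threshold $\varepsilon$, we write
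$$u\sim_Zv\quad\text{if}\quad P_Z(u,v)>\varepsilon .$$
This relation is reflexive and symmetric.

**Property 2.1** (cf. [16]). *Consider at most $N$ points with a pseudometric, possibly taking infinite values, and let $R>0$. There is a random partition into clusters of diameter at most $R$ that splits any given set of diameter $\rho$ with probability at most $8\rho\log(2N)/R$.*

*Proof.* Draw independent exponentials $E_z$ of rate $\beta=2\log(2N)/R$. Assign $u$ to the $z$ minimizing $\mathrm{dist}(z,u)-E_z$. A set of diameter $\rho$ containing $u$ is split only if the two smallest values at $u$ differ by at most $2\rho$. By memorylessness this has probability at most $2\beta\rho$. Now condition on $\max_z E_z\le R/2$, an event of probability at least $1/2$. ∎

## 3. The (Co)sparse Model of a Generalized Laplacian

### 3.1 Problem Statement and Context

The cosparse model of $\Omega$ with $k$ knots is the union of the subspaces
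$$\{x:\operatorname{supp}(\Omega x)\subset\Gamma\},\qquad |\Gamma|=k .$$
We seek one orthonormal basis $U$, independent of $\Gamma$ and $k$, such that each of these subspaces lies close to the span of a few basis vectors. The error is measured relative to $\|x\|$. It must therefore stay small when the Green's functions that make up $x$ nearly cancel.

### 3.2 The Square-Root Law

**Theorem 3.1.** *Let $G$ have $N$ vertices and no $K_h$ minor. Let $\Omega\in\mathbb C^{N\times N}$ have a minorant $H$ supported on $G$, with $\|\Omega\|,\|H\|\le1$. Let $m$ be the number of eigenvalues of $H$ below $\gamma$, and $\nu$ the number of singular values of $\Omega$ below $\gamma$.*

*There is an orthonormal basis $U$, real if $\Omega$ is real, with the following property. For every $\Gamma\subset V$ with $|\Gamma|=k$ there is a set $I$ of at most*
$$C\nu\log N+Ch^6\ell^{18}\big(k+\sqrt{km}\big)\tag{3}$$
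*basis vectors such that $\|x-U_IU_I^*x\|\le\varepsilon\|x\|$ whenever $\operatorname{supp}(\Omega x)\subset\Gamma$.*

*Proof.* See Sect. 4.4.

**Theorem 3.2.** *Let $k\ge1$ and $Ck\le m\le N$. There is a generalized Laplacian $\Omega$ on a planar graph with $N$ vertices such that:*

*(i) $\|\Omega\|=1$, at most $m$ eigenvalues lie below $N^{-C}$, and no singular value does;*

*(ii) for every real orthonormal basis there is an $x\ne0$ with $\|\Omega x\|_0\le k$ whose best approximation by at most $c\sqrt{km}$ basis vectors has relative error greater than $1/2$.*

*Proof.* See Appendix B, which also shows that the terms $k$ and $\nu$ are necessary.

**Remark 3.1.** For the Laplacian of a connected graph with weights in $[1,W]$, take $\Omega=H=L/\|L\|$ and $\gamma=1/(2N^3W)$. Then $m=\nu=1$. The theorem also covers the operators $L_\alpha$ of [3] on every circulant graph with two generators, regardless of bandwidth. These graphs embed in the torus and so have no $K_8$ minor.

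**Remark 3.2.** The threshold $\gamma$ may be chosen freely, and no spectral gap at zero is assumed. The bound (3) therefore does not deteriorate as an eigenvalue passes through zero. Thm. 3.2 is a worst-case statement, and particular operators may admit sparser bases.

## 4. Separators for Green's Functions

In Sects. 4.1 and 4.2, $G$ has no $K_h$ minor and at most $N$ vertices.

### 4.1 Motivation: One Vertex Carries Many Walks

Deleting a vertex $x$ multiplies $g(u,v)$ by $1-p_{uv}(x)$. The next lemma finds a vertex that makes noticeable progress for many pairs at once. It is the only place where the excluded minor is used.

**Lemma 4.1.** *Let $K$ be a Stieltjes matrix supported on $G$. Let $Q\ne\emptyset$ satisfy $d(u,v)\le D<\infty$ for all $u,v\in Q$. Then some vertex $x$ satisfies*
$$\frac1{|Q|^2}\sum_{u,v\in Q}p_{uv}(x)\ \ge\ \frac{c}{h^4(1+D)\log^3N}.$$

*Proof.* See Appendix A.

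### 4.2 The Positive Definite Case

Fix a walk matrix $B$ with gap $\gamma$, and a threshold $\varepsilon$. In a partition $V=A_0\cup Z\cup A_1$, call $v$ *exposed* if $v\in A_i$ and $v\sim_Zu$ for some $u\in A_{1-i}$.

**Theorem 4.1.** *For any $X_1,X_2,X_3\subset V$ and $r\ge1$, there is a random partition $V=A_0\cup Z\cup A_1$ such that:*

*(i) $|A_i\cap X_l|\le\frac12(1+1/J)|X_l|+2$ for all $i,l$;*

*(ii) $\mathbb E|Z|\le Ch^4\ell^9r$;*

*(iii) each vertex is exposed with probability at most $1/r$.*

The proof damps about $r^2$ vertices and retains only those close to a random cut. Damping in small steps, rather than deleting, controls the probability that a vertex is retained.

*Proof.* Put $R_0=\log(N^2/\gamma^3\varepsilon)$, $R=32rR_0\log(2N)$ and $\alpha=1/(3J)$. For a diagonal matrix $\kappa\ge0$, initially zero, let
$$g=(I-B+\kappa)^{-1},\qquad \delta(u,v)=-\log(\gamma g(u,v)).$$
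Since $g\le1/\gamma$, we have $\delta\ge d$, and $\delta$ satisfies the triangle inequality by (2).

*Damping.* To damp $x$, add $1/g(x,x)$ to $\kappa_x$. By the Sherman–Morrison formula this multiplies $g(u,v)$ by $1-p_{uv}(x)/2$. Hence $\delta(u,v)$ increases by at least $p_{uv}(x)/2$. Since $1/g(x,x)\le1+\kappa_x$, a vertex damped $t_x$ times has $1+\kappa_x\le2^{t_x}$.

While some set $Q=\{v\in X_l:\delta(z,v)\le2R\}$ has more than $\alpha|X_l|$ elements, damp the vertex given by Lemma 4.1 with $D=4R$. The quantity
$$|X_l|^{-2}\sum_{u,v\in X_l}\big(4R+1-\delta(u,v)\big)_+\in[0,4R+1]$$
then drops by at least $c\alpha^2/(h^4R\log^3N)$. The corresponding quantities for the other two sets do not increase. The process therefore ends with
$$\sum_xt_x\le Ch^4R^2\log^5N .$$

*Partitioning.* Apply Property 2.1 to the final $\delta$, with its diagonal replaced by zero. If a cluster contains at least two points of $X_l$, then all its points of $X_l$ lie in one of the sets $Q$. So each cluster contains at most $\max(1,\alpha|X_l|)$ points of $X_l$.

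Consider the weightings of the clusters by numbers in $[0,1]$ that give each $X_l$ exactly half its size. An extreme point of this polytope has at most three fractional coordinates. Rounding them to the nearest integer divides the clusters into two groups satisfying (i).

Let $O(v)=\{v\}\cup\{u:\delta(u,v)\le R_0+2t_v\}$. By the choice of $R$, the clusters split $O(v)$ with probability at most $(1+t_v)/r$. Let $Z$ consist of the damped vertices $v$ for which $O(v)$ is split. Let $A_0,A_1$ be the two groups with $Z$ removed. Then $\mathbb E|Z|\le2\sum_x t_x/r$, which gives (ii).

*Exposure.* It suffices to show that $v\notin Z$ is not exposed when $O(v)$ is unsplit. Indeed, this condition always holds for damped $v\notin Z$, and it fails with probability at most $1/r$ for undamped $v$.

Take $u\notin Z$ in another cluster, and a walk from $v$ to $u$ that avoids $Z$. Mark its endpoints and its visits to damped vertices. Let $a,b$ be the first two consecutive marked vertices in different clusters. The set $O(a)$ is unsplit, and either $O(b)$ is unsplit or $t_b=0$. In both cases
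$$\delta(a,b)>R_0+t_a+t_b .$$
The Neumann series for $g$ weights each walk by an extra factor $(1+\kappa_w)^{-1}$ for each visit to a vertex $w$. Hence the walks from $a$ to $b$ with undamped interior have total $B$-weight at most
$$2^{t_a+t_b}g(a,b)\le e^{-R_0}/\gamma .$$
Summing over $a$, $b$ and the two remaining parts of the walk gives $P_Z(v,u)\le N^2\gamma^{-3}e^{-R_0}=\varepsilon$. ∎

We now iterate the cut while keeping track of a set $X\subset V$. Later $X$ will contain the vertices responsible for indefiniteness.

**Definition 4.1.** A *cell* is a pair $(T,\Sigma)$ of disjoint vertex sets such that, whenever $t\sim_\Sigma u$ with $t\in T$ and $u\notin T\cup\Sigma$, neither $t$ nor $u$ belongs to $X$. The vertices related by $\sim_\Sigma$ to some vertex of $T$ fall into two sets: the *boundary* $\partial\subset\Sigma$ and the *reach* $\mathcal N\subset V\setminus\Sigma$. In particular $T\subset\mathcal N$.

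**Proposition 4.1.** *There is a complete binary tree of depth $J$ whose nodes carry cells $(T_\tau,\Sigma_\tau)$, with root $(V,\emptyset)$. Each internal node has a set $S_\tau$. The sets $T$ of its children partition $T_\tau\setminus S_\tau$, and both children have $\Sigma=\Sigma_\tau\cup S_\tau$. Moreover:*

*(i) at depth $j$, $|T_\tau|\le3N2^{-j}+11$;*

*(ii) at depth $j$, $|S_\tau|,|\partial_\tau|\le Ch^4\ell^{10}s_j$, where $s_j=1+\sqrt{|X|2^{-j}}$;*

*(iii) each vertex lies in $\mathcal N_\tau$ for at most $C\log^2N$ nodes.*

*Proof.* At a node of depth $j<J$, apply Thm. 4.1 to the same matrix $B$ with $r=24Js_j$ and the three sets $T_\tau$, $X\cap T_\tau$, $\partial_\tau$. Let $S_\tau$ consist of $Z$ and the exposed members of $(X\cap T_\tau)\cup\partial_\tau$. Condition on the event
$$|S_\tau|\le2\Big(Ch^4\ell^9r+\frac{|X\cap T_\tau|+|\partial_\tau|}{r}\Big),$$
which has probability at least $1/2$. Each vertex is now exposed with probability at most $1/(12J)$. Give child $i$ the set $(T_\tau\cap A_i)\setminus S_\tau$.

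The children are cells. Consider a related pair $t,u$ as in Definition 4.1 for a child. If $u\notin T_\tau$, the cell property of the parent applies. Otherwise $t$ and $u$ are both exposed members of $T_\tau\setminus S_\tau$, so neither is in $X$.

Iterating the balance condition, with $(1+1/J)^J\le e$, gives (i). It also gives $|X\cap T_\tau|\le11s_j^2$. Thus
$$|S_\tau|\le Ch^4\ell^{10}s_j+|\partial_\tau|/(12J).$$
The boundary of child $i$ lies in $S_\tau\cup(\partial_\tau\cap A_i)$. Its size is therefore at most
$$\tfrac12\big(1+\tfrac7{6J}\big)|\partial_\tau|+Ch^4\ell^{10}s_j .$$
Since $s_i\le2^{(j-i)/2}s_j$ for $i\le j$, summing this recursion gives (ii).

For (iii), fix $v$. Reaches decrease down the tree, so the nodes with $v\in\mathcal N_\tau$ form a rooted subtree. It forks at $\tau$ only if $v$ is exposed there. List its nodes of depth less than $J$ in breadth-first order. If the list has at least $n=J(2J+1)$ entries, then at least $2J$ of the first $n$ are forks. By successive conditioning this has probability at most
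$$\binom n{2J}(12J)^{-2J}\le4^{-J}\le N^{-2}.$$
A union bound over $v$ shows that (iii) holds with probability at least $1-1/N$. ∎

### 4.3 The Indefinite Case

By Cauchy interlacing, deleting $m$ vertices cannot raise the least eigenvalue above the $(m+1)$-st. With an excluded minor, this limit can almost be attained at a polylogarithmic overhead.

**Theorem 4.2.** *Let $H$ be a generalized Laplacian on an $N$-vertex graph with no $K_h$ minor. Suppose $\|H\|\le1$, and let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues. For every $0\le m<N$ there is a set $X$ with*
$$|X|\le Ch^4m\log^{14}(N/\gamma),\qquad H_{(X)}\succeq(\lambda_{m+1}-\gamma)I .$$

*Proof.* We enlarge $X$ in rounds, starting from $\emptyset$. Suppose that the least eigenvalue $\beta$ of $H_{(X)}$ is below $\lambda_{m+1}-\gamma$. Put
$$\eta=\frac{\lambda_{m+1}-\beta}3,\qquad n=\Big\lceil\frac{\log(8N)}\eta\Big\rceil,\qquad B_0=I-\frac{H_{(X)}-\beta I}3 .$$
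The matrix $B_0$ is entrywise non-negative, with spectrum in $[0,1]$. By interlacing, at most $m$ of its eigenvalues exceed $1-\eta$. Let $\mu(v)$ be the diagonal of the corresponding spectral projection. Then $\mu$ has total mass at most $m$, and
$$B_0^n(u,v)\le\sqrt{\mu(u)\mu(v)}+\frac1{8N}.\tag{4}$$

Apply Prop. 4.1 on $G-X$ to the walk matrix $2^{-1/n}B_0$, with gap $1/(2n)$, threshold $1/(16N)$ and an empty tracked set. Call a node *heavy* if $\mu(\mathcal N_\tau)>1/4$. By part (iii), there are at most $Cm\log^2N$ heavy nodes. Let $Y$ be the union of $S_\tau$ over heavy internal nodes and of $T_\tau$ over heavy leaves. Then
$$|Y|\le Ch^4m\log^{12}(N/\gamma).$$

Follow a vertex $u\notin X\cup Y$ down the tree to the first node $\tau$ that is not heavy. There $u\in T_\tau$ and $\Sigma_\tau\subset Y$. The vertices $v\notin Y$ with $v\sim_Yu$ therefore lie in $\mathcal N_\tau$, and have total $\mu$-mass at most $1/4$.

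Let $B_1=(B_0)_{(Y)}$. Entrywise, $B_1^n\le B_0^n$ and $B_1^n\le2P_Y$. Together with (4), this gives
$$0\le B_1^n(u,v)\le\sqrt{\mu(u)\mu(v)}\,\mathbf 1[u\sim_Yv]+\frac1{8N}.$$
The first matrix on the right has norm at most $1/4$, because
$$\sum_{u\sim_Y v}\sqrt{\mu(u)\mu(v)}\,|f_uf_v|\le\sum_{u\sim_Y v}\mu(v)|f_u|^2\le\tfrac14\|f\|^2 .$$
Hence $\|B_1\|^n\le1/2$, and so $\|B_1\|\le1-1/(2n)$. Adding $Y$ to $X$ thus raises $\beta$ by at least
$$\frac3{2n}\ge\frac{\lambda_{m+1}-\beta}{4\log(8N)}.$$
Initially $\lambda_{m+1}-\beta\le2$, so $C\log^2(N/\gamma)$ rounds suffice. ∎

**Remark 4.1.** Some restriction on the graph is needed. On the complete graph, $H=L/N$ has $\lambda_2=1$, whereas deleting $s$ vertices gives least eigenvalue $s/N$.

Now adopt the hypotheses of Thm. 3.1. Thm. 4.2 provides a set $X$ with
$$|X|\le Ch^4\ell^{14}m,\qquad H_{(X)}\succeq\tfrac\gamma2I .\tag{5}$$
If $m=N$, take $X=V$. Put $\theta=6/\gamma$. For a vector whose parts off and on $X$ have norms $a$ and $b$, the quadratic form of $H+\theta1_X$ is at least
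$$\tfrac\gamma2a^2-2ab+(\theta-1)b^2\ge\tfrac\gamma4(a^2+b^2).$$
Consequently
$$B=I-\frac{H+\theta1_X}{1+\theta}$$
is a walk matrix with gap $\gamma^2/28$. From now on, cells refer to this $B$, this $X$, and the threshold $\varepsilon_0=\varepsilon\gamma^3/(28N^3)$. These choices change $\ell$ by at most a constant factor.

**Lemma 4.2.** *For each cell $(T,\Sigma)$ there is a subspace $F$ of dimension at most $2|\partial|$ such that*
$$\operatorname{dist}(\Omega1_Tx,\,F)\le\frac{\varepsilon\gamma^2}{2N}\|x\|\qquad\text{whenever }\Omega x=0\text{ on }\mathcal N .$$

*Proof.* Let $Y=X\cup\Sigma$. By (1) and (5), $\Omega_{(Y)}$ is invertible. For $v\in V$, define $\phi_v$ by requiring $\phi_v=e_v$ on $Y$ and $\Omega\phi_v=e_v$ off $Y$. Then
$$x=\sum_va_v\phi_v,\qquad a_v=\begin{cases}x_v,&v\in Y,\\(\Omega x)_v,&v\notin Y,\end{cases}$$
and $|a_v|\le\|x\|$.

Off $Y$ we have $P_Y=(1+\theta)H_{(Y)}^{-1}$. Also $|\Omega_{uw}|\le(1+\theta)B_{uw}$ for $u\neq w$. So (1) gives $|\phi_v(u)|\le P_Y(u,v)$ for all $u$. Adding one step to the walks bounds $\Omega\phi_v$ on $Y\setminus\{v\}$, and $\Omega\phi_v$ vanishes off $Y\cup\{v\}$. Thus
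$$|\phi_v(u)|,\ |(\Omega\phi_v)(u)|\le\frac7\gamma P_\Sigma(u,v)\qquad(u\ne v).\tag{6}$$

Let $\Delta=\Omega1_T-1_T\Omega=1_{T^c}\Omega-\Omega1_{T^c}$, and let $F=\operatorname{span}\{e_z,\Delta\phi_z:z\in\partial\}$. Since $T\subset\mathcal N$, we have $\Omega1_Tx=\Delta x=\sum_v a_v\Delta\phi_v$. There are four cases.

- If $v\in\partial$, then $\Delta\phi_v\in F$.
- If $v\in\mathcal N\setminus X$, then $a_v=0$.
- If $v\notin\mathcal N\cup\partial$, then by (6) both $\phi_v$ and $\Omega\phi_v$ are at most $7\varepsilon_0/\gamma$ in modulus on $T$.
- If $v\in\mathcal N\cap X$, the cell property shows that $v\in T$ and that every $u\sim_\Sigma v$ lies in $T\cup\partial$. Since $\phi_v$ vanishes on $\partial$, the same bound holds for $\phi_v$ off $T$ and for $\Omega\phi_v$ off $T\cup\partial$.

In the last two cases $\operatorname{dist}(\Delta\phi_v,F)\le14\sqrt N\varepsilon_0/\gamma$. Summing over $v$ proves the lemma. ∎

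### 4.4 Construction of the Basis

*Proof of Theorem 3.1.* Take the tree of Prop. 4.1 and the spaces $F_\tau$ of Lemma 4.2.

*Local spaces.* Restrict $\Omega$ to vectors supported on $T_\tau$. Let $E_\tau$ be the span of the right singular vectors with singular value below $\gamma/\sqrt N$, and put $\nu_\tau=\dim E_\tau$.

The sets $T_\tau$ at one depth are disjoint. Every non-zero $f$ in the sum of their spaces $E_\tau$ satisfies $\|\Omega f\|<\gamma\|f\|$, by Cauchy–Schwarz. Hence $\sum\nu_\tau\le\nu$ at each depth.

Let $R_\tau$ be the pseudoinverse formed from the remaining singular values. Then $\|R_\tau\|\le\sqrt N/\gamma$, and $f-R_\tau\Omega f\in E_\tau$ for $f$ supported on $T_\tau$. The space $M^0_\tau=E_\tau+R_\tau F_\tau$ has dimension at most $\nu_\tau+2|\partial_\tau|$. By Lemma 4.2,
$$\operatorname{dist}(1_{T_\tau}x,\,M_\tau^0)\le\frac{\varepsilon}{2\sqrt N}\|x\|\qquad\text{if }\Omega x=0\text{ on }\mathcal N_\tau .\tag{7}$$

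*The basis.* Work upwards from the leaves. At a leaf, let $\widehat M_\tau=\mathbb C^{T_\tau}$. At an internal node with children $\tau_0,\tau_1$, let
$$\widehat M_\tau=M_{\tau_0}\oplus M_{\tau_1}\oplus\mathbb C^{T_\tau\cap S_\tau}.$$
In both cases put
$$W_\tau=\widehat M_\tau\cap(M_\tau^0)^\perp,\qquad M_\tau=\widehat M_\tau\ominus W_\tau .$$
Then $\dim M_\tau\le\dim M^0_\tau$, and $\mathbb C^V=M_{\rm root}\oplus\bigoplus_\tau W_\tau$ is an orthogonal decomposition. Let $U$ be a union of orthonormal bases of the summands. If $\Omega$ is real, the whole construction can be made over $\mathbb R$.

*Accuracy.* Call $\tau$ *active* if $\mathcal N_\tau$ meets $\Gamma$. Let $I$ index the bases of $M_{\rm root}$ and of the active $W_\tau$. For every other node, (7) bounds the projection of $x$ onto $W_\tau$. There are at most $4N$ nodes, so the total error is at most $\varepsilon\|x\|$.

*Sparsity.* There are $a\le Ck\log^2N$ active nodes, and at most $\min(2^j,a)$ of them have depth $j$. Bounding $\dim W_\tau$ by $\dim\widehat M_\tau$ gives
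$$|I|\le(J+1)\nu+Ch^4\ell^{10}\Big(a+\sqrt{|X|}\sum_j\min(2^j,a)\,2^{-j/2}\Big).$$
The last sum is at most $C\sqrt a$. Substituting (5) gives (3). ∎

**Remark 4.2.** The construction uses greedy damping, repeated sampling and linear algebra. Given $h$, it takes expected time polynomial in $N$ and $\ell$, in exact arithmetic with spectral decompositions as a primitive.

## 5. Recovery Guarantees and Further Consequences

Throughout this section the hypotheses of Thm. 3.1 are in force.

### 5.1 Recovery

**Corollary 5.1.** *Let $\Omega$ be real and $k\ge1$, and let $s$ be the bound (3). Let $M$ have $p\ge Cs\log N$ rows and independent Gaussian entries of mean zero and variance $1/p$. There is a basis $U$, independent of $M$, for which the following holds with probability at least $1-2e^{-cp}$. For every $x$ with $\|\Omega x\|_0\le k$ and every $y$ with $\|y-Mx\|\le\eta$, any minimizer $\hat x$ of $\|U^Tz\|_1$ subject to $\|y-Mz\|\le\eta$ satisfies*
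$$\|\hat x-x\|\le C\eta+C\varepsilon\|x\| .$$

*Proof.* Use Thm. 3.1 with accuracy $\varepsilon/\sqrt N$, which changes $s$ by a constant factor. The best $s$-term approximation of $U^Tx$ then has $\ell_1$ error $\sigma\le\varepsilon\|x\|$. The matrix $MU$ is again Gaussian. With the stated probability, $\ell_1$ minimization recovers every vector with Euclidean error at most $C\sigma/\sqrt s+C\eta$ [22, Ch. 9]. ∎

### 5.2 Separators for the Inverse

**Corollary 5.2.** *Suppose $\nu=0$. Let $r\ge1$ and $\rho=Ch^4\ell^{14}(r+m/r)$. There is a partition $V=T\cup S\cup T'$ with*
$$|T|,|T'|\le\tfrac34N+2,\qquad |S|\le 3N/r+\rho ,$$
*such that the $T\times T'$ block of $\Omega^{-1}$ is within $\varepsilon$, in spectral norm, of a matrix of rank at most $\rho$.*

*Proof.* Apply Thm. 4.1 with all $X_l=V$. Let $\Sigma$ consist of $Z$ and the exposed members of $X$. By (5) and Markov's inequality, some outcome has $2|\Sigma|\le\rho$ and at most $3N/r$ exposed vertices. Let $T=A_0\setminus\Sigma$, and let $T'$ be the unexposed part of $A_1$.

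Then $(T,\Sigma)$ is a cell whose reach misses $T'$. For $b$ supported on $T'$, Lemma 4.2 and $\|\Omega^{-1}\|\le1/\gamma$ place $1_T\Omega^{-1}b$ within $\varepsilon\|b\|$ of $\Omega^{-1}F$. ∎

For fixed $h$ and $r$ a large constant multiple of $\sqrt{m+1}$, the rank is $\sqrt{m+1}$ up to logarithms. The classical separator theorems [7, 8] give an exact rank of order $\sqrt N$.

### 5.3 Large Nullspaces

Classical bounds on the multiplicity of the $m$-th eigenvalue of a surface are at least linear in $m$ [23]. In the present setting, a multiplicity well above $\sqrt m$ already forces a localized approximate eigenvector.

**Corollary 5.3.** *Let $\Omega=H$ have nullity $\nu_0\ge1$. There is a unit vector $f$ with $\|\Omega f\|\le\varepsilon$ that is supported on at most $Ch^{12}\ell^{34}Nm/\nu_0^2$ vertices.*

*Proof.* Fix a depth $j$ with $2^j\le m$. Require a null vector $x$ to vanish on every $S_\tau$ of depth less than $j$, and to satisfy $\Omega1_{T_\tau}x\perp F_\tau$ at depth $j$. By Prop. 4.1 and (5), these are at most $q\sqrt{2^jm}$ linear conditions, where $q=Ch^6\ell^{17}$.

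Take the largest $j\ge0$ with $q\sqrt{2^jm}<\nu_0$. If there is none, the claim is trivial. Otherwise $2^j\le m$, because $\nu_0\le m$, and a non-zero $x$ satisfies all the conditions. It is supported on the sets $T_\tau$ of depth $j$, so one of them has $\|1_{T_\tau}x\|\ge\|x\|/\sqrt N$. Let $f$ be this restriction, normalized. Lemma 4.2 gives $\|\Omega f\|\le\varepsilon$, and $|T_\tau|\le14N2^{-j}\le28q^2Nm/\nu_0^2$. ∎

## 6. Conclusion

On graphs that exclude a fixed minor, the analysis model of a generalized Laplacian lies, up to a small relative error, in the synthesis model of one orthonormal basis. For inverse-polynomial accuracy and a sufficiently small inverse-polynomial spectral threshold, the worst-case sparsity is $\nu+k+\sqrt{km}$ up to polylogarithmic factors. The first term reflects the rank deficiency studied in [3], and the last is the cost of indefiniteness.

We have not optimized the powers of $h$ and $\ell$, and they are too large for practical use. It remains open whether the dependence on $\gamma$ can be removed, and whether the basis can be computed in nearly linear time when $m$ is small.

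## Appendix A

*Proof of Lemma 4.1.* Restrict $K$ to its irreducible block containing $Q$, so that $g>0$. Multiplying $K$ on both sides by the same positive diagonal matrix changes neither $d$ nor $p$. Using $\operatorname{diag}(g\mathbf 1)$, we may assume that $K$ has positive row sums. It is then a Laplacian with conductances $c_e$ plus a non-negative diagonal matrix.

Regard each edge as an interval of length $1/c_e$, and extend $g_u=g(u,\cdot)$ linearly along it. Integrals below run over all edges, and primes denote derivatives along them. Since the diagonal term is non-negative,
$$\int g_u'g_v'\le g_u^TKg_v=g(u,v).\tag{8}$$

**Step 1: random paths.** Define
$$\rho_{uv}=\frac{g_ug_v}{g(u,v)},\qquad\theta_{uv}=\frac{g_ug_v'-g_vg_u'}{g(u,v)}=\rho_{uv}\Big(\log\frac{g_v}{g_u}\Big)' .$$
The function $\theta_{uv}$ is constant on each edge. Its net outflow at the vertices is $(g_vKg_u-g_uKg_v)/g(u,v)=e_u-e_v$. It points in the direction of increasing $g_v/g_u$, so it is acyclic.

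It therefore decomposes into a random path $\pi_{uv}$ from $u$ to $v$ that uses each edge with probability $|\theta_{uv}|$. For $u=v$ the path is a single vertex. The expected variation of a Lipschitz function $\chi$ along $\pi_{uv}$ is $\int|\theta_{uv}||\chi'|$.

Take $\chi=\log(g_v/g_u)$, which increases by $2d(u,v)$ along the path. Then use (8) and the identity $\rho_{uv}'^2=\theta_{uv}^2+4\rho_{uv}g_u'g_v'/g(u,v)$. This gives
$$\int\frac{\theta_{uv}^2}{\rho_{uv}}=2d(u,v),\qquad\int\frac{\rho_{uv}'^2}{\rho_{uv}}\le2d(u,v)+4 .$$

Let $u,v$ be independent and uniform in $Q$, and let $\pi=\pi_{uv}$. Write $\bar\rho=\mathbb E\rho_{uv}$, $\bar\theta=\mathbb E|\theta_{uv}|$, $\bar p=\mathbb Ep_{uv}$ and $p_*=\max_x\bar p(x)$. Then $\bar p(x)=\bar\rho(x)/g(x,x)$, and Cauchy–Schwarz gives
$$\int\frac{\bar\theta^2}{\bar\rho}\le2D,\qquad\int\frac{\bar\rho'^2}{\bar\rho}\le2D+4.\tag{9}$$

**Step 2: hitting a small ball.** We claim that for each vertex $x$,
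$$\mathbb P\big(\pi\text{ contains a vertex }y\text{ with }d(x,y)\le\log2\big)\le56\,p_* .\tag{10}$$
Fix $u,v$ and put $p=p_{uv}(x)$. We prove the bound $56p$ for $\pi_{uv}$, and may assume $p\le1/8$. Let
$$a_u=\frac{g(x,x)\,g_u}{g(u,x)\,g_x},$$
and define $a_v$ likewise. Direct calculation gives
$$\theta_{xu}=\rho_{xx}a_u',\qquad\theta_{uv}=p\,\rho_{xx}(a_ua_v'-a_va_u').$$
Along $\pi_{xu}$ the function $a_u$ increases from $1$. Hence $\int_{\{a_u<8\}}\rho_{xx}a_u'^2\le7$, and the same holds for $a_v$.

Let $a=\max(a_u,a_v)$. At the starting point, $a(u)\ge a_v(u)=1/p\ge8$. At a vertex $y$ of the ball, (2) gives $a(y)\le e^{2d(x,y)}\le4$. So $\min(a,8)$ varies by at least $4$ along a path that meets the ball. Its expected variation is
$$\int_{\{a<8\}}|\theta_{uv}||a'|\le16p\int_{\{a<8\}}\rho_{xx}(a_u'^2+a_v'^2)\le224p .$$
Averaging over $u,v$ proves (10).

**Step 3: two paths.** Let $\iota$ be the probability that two independent copies of $\pi$ share a vertex. We show that
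$$\iota\le C(1+D)\,p_*\log^3N .\tag{11}$$
Assume $\iota>0$ and fix an order of the vertices. Let $\omega(y)$ be the probability that the two paths meet and that $y$ is their least common vertex. Then $\omega(V)=\iota$, and $\omega(A)\le\mathbb P(\pi\text{ meets }A)^2$ for every vertex set $A$.

For a vertex $x$, set
$$f_x=\frac{g_x}{g(x,x)},\qquad \varphi_x=f_x\sqrt{\bar\rho(x)/\bar\rho}.$$
Inequality (2) extends linearly along edges and gives $\varphi_x\le1=\varphi_x(x)$. At a vertex $y$,
$$\varphi_x(y)=e^{-d(x,y)}\sqrt{\bar p(x)/\bar p(y)}.\tag{12}$$
Differentiating $\varphi_x$ and using (8), we also have
$$\sqrt{\bar\rho}\,|\varphi_x'|\le\sqrt{\bar\rho(x)}\,|f_x'|+\frac{|\bar\rho'|}{2\sqrt{\bar\rho}},\qquad\int\bar\rho(x)f_x'^2\le p_* .\tag{13}$$

Put $n=J+1$ and $\eta=1/(4n)$. Start with $V_1=\{y:\omega(y)\ge\iota/2N\}$, which has mass at least $\iota/2$. While $V_i\ne\emptyset$, choose $x_i\in V_i$ minimizing $\bar p$, and write $\varphi_i=\varphi_{x_i}$.

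The sets $V_i\cap\{\varphi_i\ge1-2j\eta\}$, for $0\le j\le n$, have masses in $[\iota/2N,\iota]$. At some step the mass therefore at most doubles. So there is a level $t_i\in[1/2,1]$ such that
$$A_i=V_i\cap\{\varphi_i\ge t_i\},\qquad V_{i+1}=V_i\cap\{\varphi_i<t_i-2\eta\}$$
satisfy $\omega(V_i\setminus V_{i+1})\le2\omega(A_i)$. When the process ends, $\sum_i\omega(A_i)\ge\iota/4$.

By (12) and the choice of $x_i$, the set $A_i$ lies within distance $\log2$ of $x_i$. Group the $A_i$ into $n$ dyadic classes by mass, and keep only the class of largest total mass. Say it has $M$ members, with masses in $[q^2,2q^2]$. For each of them, using (10),
$$q\le\mathbb P(\pi\text{ meets }A_i)\le56p_*,\qquad\text{and}\qquad \iota\le8nMq^2.\tag{14}$$

With indices restricted to this class, define
$$\chi_i=\Big(\min\big\{\varphi_i-t_i+\eta,\ \min_{j<i}(t_j-\eta-\varphi_j)\big\}\Big)_+ .$$
Then $\chi_i\ge\eta$ on $A_i$, and the sets $\{\chi_i>0\}$ are disjoint. Consequently $\sum_i|\chi_i'|\le\max_i|\varphi_i'|$ almost everywhere.

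At the start of $\pi$, all but at most one of the $\chi_i$ vanish. A path that meets $j$ of the sets $A_i$ therefore accumulates total variation at least $\eta(j-1)$. Taking expectations, and using Cauchy–Schwarz with (9) and (13),
$$\eta(Mq-1)\le\int\bar\theta\max_i|\varphi_i'|\le\sqrt{2D}\Big(\sqrt{Mp_*}+\tfrac12\sqrt{2D+4}\Big).$$
For $\xi=Mq^2$ this yields $\xi\le5n(D+1)q+4n\sqrt{2Dp_*\xi}$. Hence $\xi\le10n(D+1)q+32n^2Dp_*$. Together with (14), this proves (11).

**Step 4: the excluded minor.** This step follows the idea of [14]. Draw independent uniform points of $Q$: points $u_1,\dots,u_h$, and one point $w_{ij}=w_{ji}$ for each pair $i\ne j$. For each ordered pair, draw a path $\pi^{ij}$ from $u_i$ to $w_{ij}$, independently given the endpoints.

Two paths that share neither endpoint variable are independent copies of $\pi$. There are fewer than $h^4/2$ such pairs. If $\iota\le2/h^4$, then in some outcome all these pairs are disjoint.

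In that outcome $u_i\notin\pi^{ji}$, since $u_i$ lies on $\pi^{il}$ for a third index $l$. For each $j<i$, shorten $\pi^{ij}$ so that it ends just before its first vertex on $\pi^{ji}$. The $h$ sets $\bigcup_{j\ne i}\pi^{ij}$ are now disjoint, connected and pairwise adjacent. This contradicts the absence of a $K_h$ minor. So $\iota>2/h^4$, and (11) gives the required bound on $p_*$. ∎

## Appendix B

*Proof of Theorem 3.2.*

**Step 1: a sign matrix.** There are absolute constants $C_1,C_2$ with the following property. For each integer $n\ge1$ and $p=C_2n$, some $\Xi\in\{\pm1\}^{p\times n}$, with rows $\Xi_i$, satisfies
$$\frac1p\sum_i\big(|\langle\Xi_i,w\rangle|-C_1\|w\|\big)_+^2\le\frac{\|w\|^2}{100}\qquad\text{for all }w\in\mathbb R^n .\tag{15}$$
To see this, take independent random signs and fix a unit vector $w$. By Hoeffding's inequality, for large $C_1$ each summand $Y_i$ satisfies $\mathbb Ee^{Y_i/4}\le e^{1/3200}$. The left side of (15) thus exceeds $1/400$ with probability at most $e^{-p/3200}$.

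With probability at least $1/2$ we have $\|\Xi\|\le C_0\sqrt p$, for an absolute $C_0$ [24, Thm. 4.4.5]. On this event the square root of the left side is $C_0$-Lipschitz on the unit sphere. A union bound over a $1/(20C_0)$-net, of size at most $(1+40C_0)^n$, proves (15) for large $C_2$.

**Step 2: a planar operator.** Consider the following square system, with $1\le i\le p$ and $1\le j\le n$:
$$a_{i0}=y_i,\qquad b_{0j}=0,\qquad -o_j-\Theta b_{pj}=0,$$
$$b_{ij}-b_{i-1,j}-\Xi_{ij}a_{i,j-1}=0,\qquad a_{ij}-\Xi_{ij}(b_{ij}-b_{i-1,j})=0 .$$
Its solution has $a_{ij}=y_i$ and *output* $o=-\Theta\,\Xi^Ty$. Let $F$ be its matrix. For arbitrary right-hand sides, $a_{ij}-a_{i,j-1}$ is a signed sum of two of them. It follows that $\|F\|$ and $\|F^{-1}\|$ are polynomially bounded in $n$ and $\Theta$.

The incidence graph of equations and unknowns is planar. Place the $a_{ij}$ along row $i$ of a grid and the $b_{ij}$ along column $j$, in each case between crossings. Put the two equations of crossing $(i,j)$ immediately to its left and right. Both are joined to the $b$ above and the $b$ below, and each is joined to the $a$ on its own side. The remaining equations and the outputs attach as pendant paths.

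Hence
$$H_0=\begin{pmatrix}0&F^T\\F&0\end{pmatrix}$$
is supported on a planar graph. Its positive entries all equal $1$. Let $E$ have one column $e_u+e_v$ for each edge $uv$ carrying a positive entry, and put
$$H_1=\begin{pmatrix}H_0-EE^T&-E\\-E^T&-I\end{pmatrix}.$$
This subdivides those edges, so $H_1$ is a planar generalized Laplacian. It has $N_1\le C_3n^2$ vertices, and its Schur complement onto the original vertices is $H_0$. With $\Theta=10\sqrt{N_1}$, both $\|H_1\|$ and $\|H_1^{-1}\|$ are at most $N_1^C$.

Place a unit knot at the vertex of the equation $a_{i0}=y_i$. The resulting signal has output $-\Theta\,\Xi_i$, and all its other entries have modulus at most $1$.

Take $n=\lfloor\sqrt{m/(C_3k)}\rfloor$. Let $\Omega$ be the direct sum of $k$ copies of $H_1$ and an identity matrix of size $N-kN_1$, scaled to norm one. Then (i) holds.

**Step 3: incompressibility.** In copy $l$, choose a uniform index $i_l$ and a uniform sign $\sigma_l$, all independently. Let $x$ be the corresponding signed sum of the signals from Step 2. Then $\|\Omega x\|_0=k$. The output part of $x$ is $-\Theta\zeta$, where
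$$\zeta=(\sigma_l\Xi_{i_l})_{l\le k},\qquad \|\zeta\|^2=kn .$$
The rest of $x$ has norm at most $\Theta\|\zeta\|/10$.

For a basis vector $\psi$, let $w_{\psi l}$ be its restriction to the outputs of copy $l$, and let $\omega_\psi=\sum_l\|w_{\psi l}\|^2$. Then $\omega_\psi\le1$ and $\sum_\psi\omega_\psi=kn$.

Clip each term of $\langle\psi,\zeta\rangle=\sum_l\sigma_l\langle\Xi_{i_l},w_{\psi l}\rangle$ at modulus $C_1\|w_{\psi l}\|$. Call the clipped sum $\alpha_\psi$ and the remainder $\beta_\psi$. Independence of the signs and (15) give
$$\mathbb E\alpha_\psi^4\le3C_1^4\omega_\psi,\qquad\mathbb E\beta_\psi^2\le\omega_\psi/100 .$$
Any $s$ coefficients of $\zeta$ have norm at most $(s\sum_\psi\alpha_\psi^4)^{1/4}+(\sum_\psi\beta_\psi^2)^{1/2}$. The expectation of this bound is at most
$$(3C_1^4skn)^{1/4}+\sqrt{kn}/10 ,$$
which is at most $\|\zeta\|/5$ when $s\le ckn$.

For some outcome, therefore, any $s$ coefficients of $x$ have norm at most $0.3\|x\|$. Since $kn\ge c\sqrt{km}$, this proves (ii). ∎

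**The terms $k$ and $\nu$.** Let $\Omega$ be diagonal, with $\nu$ zeros and all other entries equal to one, and suppose $k+\nu\le N$. A random sign vector $\zeta$ on the $\nu$ null coordinates and $k$ further ones has $k$ knots. In any real orthonormal basis, $\mathbb E\sum_\psi\langle\psi,\zeta\rangle^4\le3(k+\nu)$. The argument of Step 3 then shows that some such vector needs $c(k+\nu)$ terms at error $1/2$.
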